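# PAC Exploration from Linear Realizability Alone Using Shift Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exploration along a single trajectory of a discounted MDP whose optimal Q-function is an affine function, of bounded norm, of features lying in a known bounded set. Values and the variance of the Bellman operator are bounded. Rewards may be unbounded, and the dynamics and the finite number of actions are unrestricted. For $d$ features we give an algorithm whose total cost of exploration is $2^{O(d)}$ times a fixed polynomial in the horizon, the variance and the inverse accuracy. The algorithm is not computationally efficient. We also prove a lower bound, using many actions, that applies to every feature set. For convex feature sets the two results characterize polynomial cost: it is achievable exactly when the dimension needed to approximate the set within $\zeta$ is logarithmic in $1/\zeta$. For arbitrary feature sets, quasi-polynomial cost is achievable exactly when state aggregation achieves it.

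## 1 Introduction

Pazis, Parr and How [11] asked which broad classes of MDPs admit cheap exploration. They proposed the variance of the Bellman operator as a measure of hardness, and suggested combining it with the dimension of a function class. The most basic way to bring in a function class is to assume that $Q^*$ is linear in known features, and to assume nothing about the dynamics.

This problem can be hard. Weisz, Amortila and Szepesvári [16] designed $d$ features for which $2^{\Omega(d)}$ samples are needed. To our knowledge, the general upper bounds that avoid an exponential dependence on the horizon $H$ come from discretization, and cost $(H/\epsilon)^{O(d)}$. This leaves two questions. Must the horizon and the accuracy be raised to the power $d$? And is the hardness a property of specially designed features, or of all of them?

We answer both, for discounted MDPs with bounded values, bounded Bellman variance and no restriction on the number of actions.

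1. The cost of exploration is at most $2^{O(d)}\,\tilde O(\sigma^2H^4/\epsilon^2+H^3/\epsilon)$, where $\sigma^2$ is the Bellman variance. The features only need to lie near a $d$-dimensional subspace (Theorem 5.1).
2. Every feature set that packs many separated points into a ball of comparable radius supports hard MDPs. Their Bellman variance is small, and it is zero if the set is convex (Theorem 5.2).
3. These bounds give a necessary and sufficient condition for polynomial cost on convex feature sets (Corollary 5.3). Together with a standard aggregation argument, they give one for quasi-polynomial cost on all feature sets (Corollary 5.5).

The algorithm does not explore by acting greedily for a plausible value function. It acts greedily for a *difference* of value functions, chosen by a volume argument so that one trajectory tests many hypotheses at once.

## 2 Background, notation, and definitions

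An MDP has a countable state space, a finite nonempty action set at each state, and a discount factor $\gamma\in[0,1)$. Its **horizon** is $H=1/(1-\gamma)$. The learner follows one trajectory $s_1,a_1,r_1,s_2,\dots$ without resets. We write $\mathcal F_t$ for the history up to and including $s_t$, and $V_t^\pi$ for the learner's expected discounted return from time $t$ given $\mathcal F_t$. The **gap** of step $t$ is $V^*(s_t)-Q^*(s_t,a_t)$.

As in [11], individual rewards may be unbounded, but the expected return of every policy from every state-action lies in $[0,Q_{\max}]$. We normalize $Q_{\max}=1$.

**Definition 2.1** (following [11]). *For $\epsilon\in(0,1]$, the **total cost of exploration** is*
$$\mathrm{TCE}=\sum_{t\ge1}\max\{0,\;V^*(s_t)-V_t^\pi-\epsilon\}.$$

**Definition 2.2.** *A **feature set** is a subset $X$ of the unit ball of a real Hilbert space. An MDP is **$(X,\sigma)$-realizable** if the following hold.*

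- *Every state-action has a feature $\phi(s,a)\in X$, which the learner sees on reaching $s$.*
- *$Q^*(s,a)=b^*+\langle\theta^*,\phi(s,a)\rangle$ for some unknown $b^*\in\mathbb R$ and $\|\theta^*\|\le1$.*
- *$\operatorname{Var}\big(r+\gamma V^*(s')\mid s,a\big)\le\sigma^2$ for all $(s,a)$.*

The last condition concerns $V^*$ only, whereas the variance in [11] ranges over all value functions their algorithm produces. The learner knows $X,\gamma,\sigma,\epsilon$ and $\delta\in(0,1)$. The **minimax cost** of $X$ is the infimum of all $\Gamma$ such that some learner has $\mathrm{TCE}\le\Gamma$ with probability at least $1-\delta$ on every $(X,\sigma)$-realizable MDP.

**Definition 2.3.** *The **approximate dimension** $\dim_\zeta(X)$ is the least dimension of an affine subspace within distance $\zeta$ of every point of $X$. The **covering number** $N_\zeta(X)$ is the least number of balls of radius $\zeta$ that cover $X$.*

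We use two standard facts. **Ville's inequality** says that a nonnegative supermartingale started at $a$ ever reaches $a/p$ with probability at most $p$. The **Rogers–Shephard inequality** [12] says that a convex body $Z\subset\mathbb R^j$ satisfies $\operatorname{vol}(Z-Z)\le\binom{2j}{j}\operatorname{vol}(Z)\le4^j\operatorname{vol}(Z)$.

## 3 Shift directions

Suppose state-actions have features $\psi(s,a)\in\mathbb R^D$, and let $V_\theta(s)=\max_a\theta\cdot\psi(s,a)$. For a stretch of experience $s_0,a_0,\dots,s_L$, define
$$g(\theta)=\sum_{i<L}\gamma^i\big(\theta\cdot\psi(s_i,a_i)-\gamma V_\theta(s_{i+1})\big).\tag{1}$$
If $\theta$ represents $Q^*$, then under any policy $g(\theta)$ has the same expectation as the discounted reward collected. Hypotheses that disagree about $g$ can therefore be told apart.

**Lemma 3.1.** *The function $g$ is concave. If $a_1,\dots,a_{L-1}$ are greedy for $v\cdot\psi$, then for every $\theta$,*
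$$g(\theta)-g(\theta-v)\ge v\cdot\psi(s_0,a_0)-\gamma^LV_v(s_L).$$

*Proof.* Each $V_\theta(s)$ is convex in $\theta$. Since $V_\theta\le V_{\theta-v}+V_v$, the left side is at least $\sum_{i<L}\gamma^i(v\cdot\psi(s_i,a_i)-\gamma V_v(s_{i+1}))$. This sum telescopes. □

Suppose the right side is positive and $\theta-v$ is an average of surviving hypotheses. By concavity, $g(\theta)$ exceeds the corresponding average of $g$. The trajectory thus provides evidence against $\theta$ or against the hypotheses in the average.

The policy depends only on $v$. It tests every $\theta$ that the shift $-v$ moves into the convex hull of the survivors. A random shift does this for a $2^{-O(D)}$ fraction of them, however fine the required accuracy is. This is what keeps $H$ and $1/\epsilon$ out of the base of the exponential.

## 4 Shift PAC exploration

We fix the following parameters:
$$\eta=\frac{\epsilon}{3H},\qquad \nu=\frac{\eta}{32},\qquad \zeta=\frac{\nu}{16H}=\frac{\epsilon}{1536H^2},\qquad L=\Big\lceil H\ln\frac{80}{\eta}\Big\rceil,$$
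$$D=\dim_\zeta(X)+1,\qquad M=2H+\frac{\sigma^2H}{\nu},\qquad \kappa=\frac1{16M},$$
$$J=2D^28^D\ln\frac{20D^2}{\zeta},\qquad \delta_0=\frac{\delta}{2J}.$$

Take an affine subspace attaining $\dim_\zeta(X)$, and let $\Pi$ be the orthogonal projection onto its direction space. Put $\psi=(1,\Pi\phi)/\sqrt2\in\mathbb R^D$, so that $\|\psi\|\le1$. Let $W_0$ be the set of points of the lattice $(\zeta/D)\mathbb Z^D$ with norm at most 5.

The algorithm maintains a set $W\subseteq W_0$ of **survivors**, each with a weight $w(\theta)$. We write $K=\operatorname{conv}W$.

**Stages.** At the start of a stage the algorithm sets $B=K-K$ and resets all weights to 1. It partitions $W$ into at most $33^D$ **cells**, such that $\theta-\theta'\in B/8$ for any two members of a cell. For a nonempty cell $c$, let $\mu_c$ be the distribution on its survivors proportional to their weights, and let $m_c$ be the mean of $\mu_c$.

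**Stakes.** The **width** of a vector $x$ is $\max_{\theta,\theta'\in W}(\theta-\theta')\cdot x$. Given $x$ of width greater than $\eta$, Lemma 8.3 provides a vector $v$, a cell $c_+$ and a set $S\subseteq c_+$ of survivors such that
$$v\cdot x\ge\frac\eta4,\qquad \|v\|\le10,\qquad \mu_{c_+}(S)\ge16^{-D},\qquad \theta-v=\sum_c\alpha_c(\theta)\,m_c\quad(\theta\in S).\tag{2}$$
Here each $\alpha(\theta)$ is a probability vector over the nonempty cells. Let $p_c=\sum_{\theta\in S}\mu_{c_+}(\theta)\alpha_c(\theta)$. The **stake** of a survivor $\theta$ in cell $c$ is
$$\lambda(\theta)=\mathbf 1[\theta\in S]-p_c\in[-1,1].$$

---

**Algorithm 1** Shift-PAC

Set $W=W_0$ and start a stage. Repeat the following at the current state $s$.

1. If every $\psi(s,a)$ has width at most $\eta$, take one **ordinary step**: act greedily for an arbitrary survivor.
2. Otherwise run a **phase**:
   1. Pick $a$ such that $x=\psi(s,a)$ has width greater than $\eta$. Compute $v$ and the stakes.
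   2. Take $a$, then act greedily for $v\cdot\psi$ for $L-1$ further steps.
   3. Let $\bar G$ be the discounted reward of the phase, clipped to $[-M,M]$. With $g$ as in (1), set $y(\theta)=g(\theta)-\bar G$ and $\ell(\theta)=\lambda(\theta)y(\theta)-\nu|\lambda(\theta)|$.
   4. Multiply each $w(\theta)$ by $1-\kappa\ell(\theta)$. Delete all $\theta$ with $w(\theta)<\delta_0$.
   5. If $W$ is empty, act arbitrarily forever. Otherwise, if $K-K\not\supseteq\frac34B$, start a new stage.

---

## 5 Analysis

**Theorem 5.1.** *Let $X$ be a feature set with $k=\dim_\zeta(X)<\infty$, where $\zeta=\epsilon/(1536H^2)$. On every $(X,\sigma)$-realizable MDP, with probability at least $1-\delta$, Shift-PAC satisfies*
$$\mathrm{TCE}\le C\,2^{13k}\left(\frac{\sigma^2H^4}{\epsilon^2}+\frac{H^3}{\epsilon}\right)\ln^3\frac{2H}{\epsilon\delta},$$
*where $C$ is a universal constant.*

**Theorem 5.2.** *Suppose a feature set $X$ contains $n\ge2$ points at pairwise distance at least $\Delta$ inside a ball of radius $R$. Let $\gamma\ge1/2$ and $\epsilon\le\min\{1/11,\ \Delta H/33\}$. For every learner there is an $(X,\,11\epsilon/H)$-realizable MDP on which, with probability at least $1/2$,*
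$$\mathrm{TCE}\ge\epsilon\Big(\frac{n_*}{64}-5H\Big),\qquad n_*=n^{1/(260\ln(4R/\Delta))}.$$
*This holds even if the learner knows the transitions and all features. If $X$ is convex, the MDP can be taken to have deterministic transitions and rewards, so that it is $(X,0)$-realizable.*

Both theorems are proved in full in the appendix. For the first, Lemma 3.1 forces the weight of the cells to fall in every phase, while a nearly correct hypothesis is unlikely to be deleted. Every stage then shrinks the volume of $K-K$. For the second, we find a subset of $X$ that is nearly orthogonal about a suitable center. We hide one rewarding action, and tune how often each action is available so that the resulting values agree exactly with the given inner products.

The hard instances have a number of actions of order at least $n_*$. We do not determine the cost when actions are few. We have not optimized the constants in the exponents or the powers of $H$ and $1/\epsilon$.

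### 5.1 Convex feature sets

Consider a sequence of feature sets $X_1,X_2,\dots$. Call its cost **polynomial** if the minimax cost of $X_n$ is bounded by one polynomial in $n,H,\sigma,1/\epsilon$ and $\ln(1/\delta)$.

**Corollary 5.3.** *A sequence of convex feature sets has polynomial cost if and only if $\dim_\zeta(X_n)=O(\ln(2n/\zeta))$, uniformly in $n$ and $\zeta\in(0,1]$.*

*Proof.* Sufficiency follows from Theorem 5.1.

For necessity, let $1\le k\le\dim_\zeta(X_n)$. Choose a $k$-simplex with vertices in $X_n$ whose volume is at least half the supremum over all such simplices. The affine hull of each facet is at distance more than $\zeta$ from some point of $X_n$. Hence every height of the simplex is at least $\zeta/2$. The reciprocal of the inradius is the sum of the reciprocals of the $k+1$ heights. By convexity, $X_n$ therefore contains a $k$-dimensional ball of radius $R=\zeta/(4k)$.

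By comparing volumes, this ball contains $2^k$ points at pairwise distance at least $R/2$. Apply Theorem 5.2 with $\gamma=1/2$ and $\epsilon=\zeta/(132k)$, which gives $n_*=e^{k/780}$. Polynomial cost at $\sigma=0$ and $\delta=1/3$ now implies $e^{k/780}\le\operatorname{poly}(nk/\zeta)$. Thus $k=O(\ln(2n/\zeta))$. □

### 5.2 Beyond convex feature sets

A nonconvex set can have large dimension and small cost, as one-hot features do. For such sets we compare with state aggregation. The next lemma is of a standard kind [4, 10, 13]. The appendix includes a proof under our assumptions.

**Lemma 5.4.** *With $\zeta=\epsilon/(1536H^2)$ and $N=N_\zeta(X)$, the minimax cost of $X$ is at most $N\ln(4N/\delta)\cdot\operatorname{poly}(H,\sigma,1/\epsilon)$.*

Call the cost of a sequence **quasi-polynomial** if it is at most $\exp\big(\operatorname{polylog}\frac{2nH(1+\sigma)}{\epsilon\delta}\big)$.

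**Corollary 5.5.** *A sequence of arbitrary feature sets has quasi-polynomial cost if and only if $\ln N_\zeta(X_n)\le\operatorname{polylog}(2n/\zeta)$, uniformly in $n$ and $\zeta\in(0,1]$.*

*Proof.* Sufficiency is Lemma 5.4. For necessity, take any $m\ge2$ points of $X_n$ at pairwise distance at least $\zeta$. Apply Theorem 5.2 with $R=1$, $\gamma=1/2$ and $\epsilon=\zeta/17$. Quasi-polynomial cost at $\sigma=1$ and $\delta=1/3$ gives
$$\ln m\le260\ln(4/\zeta)\cdot\operatorname{polylog}(2n/\zeta).$$
A maximal set of such points is a $\zeta$-cover. □

## 6 Examples

**The unit ball of $\mathbb R^d$.** For $\gamma\ge1/2$, $\epsilon\le1/33$, $\delta<1/2$ and every $\sigma\ge0$, the minimax cost lies between $\epsilon(e^{d/780}/64-5H)$ and $2^{13d}\,\tilde O(\sigma^2H^4/\epsilon^2+H^3/\epsilon)$. The dependence on dimension is therefore $2^{\Theta(d)}$, up to fixed polynomial factors. Small Bellman variance improves the polynomial factor in our bound, but even zero variance does not remove the exponential.

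**Kernel spectra.** Let $X=\{x\in\ell^2:x_j^2\le c\,e^{-j^\beta}\text{ for all }j\}$, where $\beta>0$ and $c$ makes the bounds sum to 1. This is the envelope of Mercer features with this eigenvalue decay and uniformly bounded eigenfunctions. As $\zeta\to0$, $\dim_\zeta(X)=\Theta(\ln^{1/\beta}(1/\zeta))$. The cost is therefore polynomial exactly when $\beta\ge1$. At $\beta=1$ the covering number is $\exp(\Theta(\ln^2(1/\zeta)))$, so discretization does not give a polynomial bound.

**Additive models.** Let $Q^*$ be a sum of $b$ tables, each indexed by one variable with $q\ge16$ values. The features are all $q^b$ normalized concatenations of $b$ one-hot vectors. A greedy code of Hamming distance $b/2$ gives at least $(q/4)^{b/2}\ge q^{b/4}$ features at pairwise distance at least 1. Hence $n_*\ge q^{b/1500}$. The model has $bq$ parameters, yet its worst-case cost grows as a fixed power of the size of the full table.

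## 7 Related work

The closest lower bound is that of Weisz, Amortila and Szepesvári [16]. The idea of hiding one good action among nearly orthogonal features is theirs. Later constructions allow a constant suboptimality gap [14] or polynomially many actions [17]. These works design their own features, while Theorem 5.2 takes the feature set as given.

Polynomial upper bounds are known under further assumptions. Examples are bilinear structure [5], low Bellman eluder dimension [7], Bellman completeness [20], and a gap together with a low-variance condition [6]. Wen and Van Roy [18] showed that realizability suffices in deterministic finite-horizon systems. The deterministic case of Theorem 5.2 shows that their conclusion fails in discounted systems with many actions. For tabular MDPs, recent variance-dependent bounds [2, 19] are much sharper than ours.

Several of our tools are borrowed. The alternation of exploration and exploitation follows Kearns and Singh [8]. Multiplicative betting is a standard form of sequential testing [15]. The volume argument in Lemma 8.3 is the one used for antipodal sets [3] and fractional illumination [9]. Lemma 8.7 is a density-increment argument of the kind used in metric Ramsey theory [1]. To our knowledge, the use of shift directions for exploration and the fixed-point construction of hard instances are new.

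## 8 Appendix: Analysis

### 8.1 Proof of Theorem 5.1

Consider any algorithm made of ordinary steps and phases of $L$ steps, where $\mathcal F_t$ determines whether a phase starts at $t$. Let $\tau(t)$ be the first step at or after $t$ that lies in a phase, or $\infty$ if there is none. Call $t$ **safe** if, given $\mathcal F_t$, all steps in $[t,\tau(t))$ almost surely have gap at most $\epsilon/H$.

**Lemma 8.1.** *Suppose that with probability at least $1-\delta/2$ every time is safe and there are at most $P$ phases. Then with probability at least $1-\delta$,*
$$\mathrm{TCE}\le3P(H+L)+2H\ln(4/\delta).$$

*Proof.* Let $Y_t=\mathbb E[\gamma^{\tau(t)-t}\mid\mathcal F_t]\in[0,1]$. The loss $V^*(s_t)-V_t^\pi$ is the expected discounted sum of the gaps before $\tau(t)$, plus the expected discounted loss at $\tau(t)$. The loss at any time is at most 1. So the loss at a safe time is at most $\epsilon+Y_t$.

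Put $\bar Y_t=\mathbb E[Y_{t+1}\mid\mathcal F_t]$ and $z_t=Y_t-\gamma\bar Y_t$. At ordinary steps $z_t=0$. At the last step of a phase $z_t\in[0,1]$, and at its other steps $z_t=1/H$. Thus each phase contributes at most $1+L/H$ to $\sum_tz_t$.

Since $2-Y_t\in[1,2]$,
$$\mathbb E[2-Y_{t+1}\mid\mathcal F_t]=2-Y_t+z_t-\frac{\bar Y_t}{H}\le(2-Y_t)\exp\Big(z_t-\frac{\bar Y_t}{2H}\Big).$$
Hence $(2-Y_t)\exp\sum_{u<t}(\bar Y_u/(2H)-z_u)$ is a nonnegative supermartingale that starts at no more than 2. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_t\bar Y_t\le2H\Big(\sum_tz_t+\ln\frac4\delta\Big).$$
The claim follows from $Y_t\le z_t+\bar Y_t$. □

**Lemma 8.2.** *We have $|W_0|\le(11D/\zeta)^D$, and some $\theta^\circ\in W_0$ satisfies $|\theta^\circ\cdot\psi-Q^*|\le2\zeta$ at every state-action.*

*Proof.* Each coordinate takes at most $10D/\zeta+1$ values, which gives the count. By the choice of $\Pi$, there is a $b'$ such that $b'+\langle\Pi\theta^*,\Pi\phi\rangle$ is within $\zeta$ of $Q^*$ everywhere. As $Q^*\in[0,1]$, we have $|b'|\le3$. The vector $\sqrt2(b',\Pi\theta^*)$ thus has norm at most $\sqrt{20}$. Rounding it to the lattice moves it by at most $\zeta/2$, and gives $\theta^\circ$. □

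**Lemma 8.3.** *The cells of Section 4 exist. At the start of every phase there are $v$, $c_+$ and $S$ satisfying (2).*

*Proof.* If $B=\{0\}$, there is one survivor and no phase occurs. Otherwise let $j\le D$ be the dimension of $B$. Volumes below are $j$-dimensional, and distances are measured in the norm with unit ball $B$.

*Cells.* Take a maximal subset of $W$ with pairwise distances greater than $1/16$. Assign each survivor to a member within distance $1/16$. The balls of radius $1/32$ about the members are disjoint and lie in one ball of radius $33/32$. So there are at most $33^j$ cells.

*The hull of the means is large.* At the start of a phase, $\frac34B\subseteq K-K\subseteq B$. Let $Z=\operatorname{conv}\{m_c\}\subseteq K$. Every survivor is within $1/8$ of the mean of its cell, so
$$\tfrac34B\subseteq K-K\subseteq(Z-Z)+\tfrac14B.$$
Comparing support functions gives $Z-Z\supseteq\frac12B$. By the Rogers–Shephard inequality, $\operatorname{vol}Z\ge8^{-j}\operatorname{vol}B$.

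*Shifts that increase along $x$.* Let $\omega>\eta$ be the width of $x$, and let $h=\max_{\theta\in W}\theta\cdot x$. Since $\frac34B\subseteq K-K$, the value $\theta\cdot x$ varies by at most $\omega/6$ within a cell. Let $c_+$ contain a maximizer and $c_-$ a minimizer of $\theta\cdot x$. Put $Z'=\frac12(Z+m_{c_-})\subseteq Z$. For a survivor $\theta\in c_+$ and $z\in Z'$,
$$(\theta-z)\cdot x\ge\Big(h-\frac\omega6\Big)-\frac12\Big(h+h-\frac{5\omega}6\Big)=\frac\omega4.$$

*One shift serves many hypotheses.* For every survivor $\theta\in c_+$, the set $\theta-Z'$ lies in $B$ and has volume at least $16^{-j}\operatorname{vol}B$. Averaging over a uniform $v\in B$, there is a $v$ for which
$$S=\{\theta\in c_+\cap W:\theta-v\in Z'\}$$
has $\mu_{c_+}(S)\ge16^{-j}$. As $S$ is nonempty, $v\cdot x\ge\omega/4$. Finally, $v\in B$ implies that its Euclidean norm is at most 10. □

**Lemma 8.4.** *At most $J$ stages contain a phase.*

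*Proof.* Consider a stage with $\dim B=j\ge1$ that is followed by another stage. At its end, some linear functional has maximum 1 on $B$, attained at a point $p$, and maximum less than $3/4$ on $K-K$. The set $\frac78p+\frac18B$ lies in $B$ and misses $K-K$. Thus the next $B$ has lower dimension, or its volume is at most $1-8^{-D}$ times as large.

The volume of $B$ is at most $20^j$. It is at least $(\zeta/D)^j/j!\ge(\zeta/D^2)^j$, because $B$ contains a nondegenerate lattice simplex, and independent integer vectors have Gram determinant at least 1. So each of the $D$ positive dimensions accounts for at most $1+8^DD\ln(20D^2/\zeta)$ stages. □

**Lemma 8.5.** *Every stage contains at most $8\cdot528^D\,(M/\nu)\ln(2|W_0|/\delta_0)$ phases.*

*Proof.* On $W_0$ we have $|g|\le10H$. Hence $|\ell|\le7M$ and $\kappa|\ell|\le1/2$.

The function $y$ is concave and differs from $g$ by a constant. By Jensen's inequality, (2) and Lemma 3.1,
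$$\begin{aligned}
\sum_c\mathbb E_{\mu_c}[\lambda y]
&=\sum_{\theta\in S}\mu_{c_+}(\theta)\Big(y(\theta)-\sum_c\alpha_c(\theta)\,\mathbb E_{\mu_c}y\Big)\\
&\ge\sum_{\theta\in S}\mu_{c_+}(\theta)\big(y(\theta)-y(\theta-v)\big)\\
&\ge\mu_{c_+}(S)\Big(\frac\eta4-10\gamma^L\Big)\ \ge\ 4\nu\,\mu_{c_+}(S).
\end{aligned}$$
Also $\sum_c\mathbb E_{\mu_c}|\lambda|\le2\mu_{c_+}(S)$. Whatever happens during the phase, we therefore have
$$\sum_c\mathbb E_{\mu_c}\ell\ge2\nu\,16^{-D}.$$

Let $w(c)$ be the total weight of the survivors in $c$. Let $\Phi=\sum_c\ln(2w(c)/\delta_0)$, summed over nonempty cells. At the start of the stage, $\Phi\le33^D\ln(2|W_0|/\delta_0)$.

An update multiplies $w(c)$ by $1-\kappa\,\mathbb E_{\mu_c}\ell$, so it lowers $\Phi$ by at least $2\kappa\nu16^{-D}$. Right after the update every weight is at least $\delta_0/2$, so every term of $\Phi$ is nonnegative. Deleting hypotheses and emptied cells therefore cannot raise $\Phi$, and leaves it nonnegative. The bound follows. □

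**Lemma 8.6.** *With probability at least $1-\delta/2$, the hypothesis $\theta^\circ$ is never deleted.*

*Proof.* Condition on the history at the start of a phase. This determines $\lambda=\lambda(\theta^\circ)$. Write the discounted reward of the phase as $G=g^*+\Xi$, where
$$g^*=\sum_{i<L}\gamma^i\big(Q^*(s_i,a_i)-\gamma V^*(s_{i+1})\big),\qquad
\Xi=\sum_{i<L}\gamma^i\big(r_i+\gamma V^*(s_{i+1})-Q^*(s_i,a_i)\big).$$
The terms of $\Xi$ are martingale differences, so $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le\sigma^2H$. Moreover $|g^*|\le H$, and Lemma 8.2 gives $|g(\theta^\circ)-g^*|\le4\zeta H=\nu/4$.

The clipped reward satisfies $|\bar G-g^*|\le|\Xi|$ and
$$|G-\bar G|\le\max\{0,\ |\Xi|-(M-H)\}\le\frac{\Xi^2}{4(M-H)}.$$
The last expression has mean at most $\nu/4$. Hence $|\mathbb Ey(\theta^\circ)|\le\nu/2$ and $|y(\theta^\circ)|\le|\Xi|+\nu/4$. For $\ell=\ell(\theta^\circ)$ this gives
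$$\mathbb E\ell\le-\frac{\nu|\lambda|}2,\qquad \mathbb E\ell^2\le|\lambda|\,(2\sigma^2H+4\nu^2)\le2\nu M|\lambda|.$$
Since $1/(1-u)\le1+u+2u^2$ for $|u|\le1/2$,
$$\mathbb E\frac1{1-\kappa\ell}\le1+\kappa\nu|\lambda|\Big(-\frac12+4\kappa M\Big)\le1.$$

So within each stage, $1/w(\theta^\circ)$ is a nonnegative supermartingale started at 1. By Ville's inequality, $\theta^\circ$ is deleted in that stage with conditional probability at most $\delta_0$. Lemma 8.4 and a union bound complete the proof. □

*Proof of Theorem 5.1.* Suppose $\theta^\circ$ survives at time $t$. The set $W$ does not change before the next phase. At each ordinary step until then, the chosen survivor is within $\eta+2\zeta$ of $Q^*$ on all available actions. The gap is thus at most $2\eta+4\zeta\le\epsilon/H$, and $t$ is safe.

By Lemmas 8.4–8.6, Lemma 8.1 applies with
$$P=8J\cdot528^D\,\frac M\nu\,\ln\frac{2|W_0|}{\delta_0}.$$
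Here $M/\nu=O(H^2/\epsilon+\sigma^2H^3/\epsilon^2)$ and $H+L=O(H\ln(2H/\epsilon))$. The dependence on $D$ is $4224^D\operatorname{poly}(D)=O(2^{13k})$. Each of $J$, $L$ and $\ln(2|W_0|/\delta_0)$ contributes one logarithmic factor. □

### 8.2 Proof of Theorem 5.2

We may assume $n_*>320H$, since otherwise the claim is trivial.

**Lemma 8.7.** *Let $E$ be the given set of $n$ points. There are $z\in\operatorname{conv}E$ and $x_0,\dots,x_m\in E$, with $m\ge(n_*-3)/2$ and $\|x_i-z\|\ge\Delta/3$, such that the affine functions*
$$f_i(x)=\frac{\langle x_i-z,\,x-z\rangle}{\|x_i-z\|^2}$$
*satisfy $f_i(x_i)=1$ and $|f_i(x_j)|\le1/8$ for $j\ne i$.*

*Proof.* Put $p=\ln n/(2\ln(4R/\Delta))$. Let $\operatorname{rad}(Y)$ be the radius of the smallest ball containing $Y$. Among subsets of $E$ with at least two points, choose $Y$ to maximize $|Y|/\operatorname{rad}(Y)^p$. Let its smallest ball have radius $r\ge\Delta/2$ and center $z\in\operatorname{conv}Y$. Comparison with $E$ gives $|Y|\ge n(\Delta/2R)^p\ge\sqrt n$.

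Put $r'=8r/\sqrt{65}$. By maximality, any ball of radius $r'$ contains at most
$$\max\{1,\ |Y|(64/65)^{p/2}\}\le|Y|/n_*$$
points of $Y$. Here we used $\ln(65/64)\ge1/65$ and $n_*\le\sqrt n$. For a unit vector $u$, the cap $\{x\in Y:\langle u,x-z\rangle\ge r/\sqrt{65}\}$ lies in the ball of radius $r'$ about $z+ru/\sqrt{65}$. So the same bound holds for every such cap.

Discard the points within $r'$ of $z$. Repeatedly select the remaining point $x_i$ nearest to $z$, and discard the two caps in the directions $\pm(x_i-z)$. This selects at least $(n_*-1)/2$ points, each at distance more than $r'\ge\Delta/3$ from $z$. If $x_j$ is selected after $x_i$, then
$$|\langle x_i-z,x_j-z\rangle|\le\frac{r\,\|x_i-z\|}{\sqrt{65}}\le\frac{\|x_i-z\|^2}8\le\frac{\|x_j-z\|^2}8.\qquad\square$$

We now build MDPs $\mathcal M_1,\dots,\mathcal M_m$ with common start state, transitions and features. Let $\rho=11\epsilon/H$.

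**The general construction.** A state is a subset $A\subseteq\{1,\dots,m\}$, and its actions are $A\cup\{0\}$. Action $j$ has feature $x_j$. In $\mathcal M_i$, action $i$ pays $\rho$ and all other actions pay 0.

Fix an action $j$. For $i\in\{1,\dots,m\}$ define the target
$$t_i=\frac34+\frac{f_i(x_j)-\mathbf 1[i=j]}{\gamma}\in\Big[\frac12,1\Big].$$
For $q\in[0,1]^m$, let $A'$ contain each $i$ independently with probability $q_i$, and set
$$e_i(q)=\mathbb E\max_{l\in(A'\setminus\{i\})\cup\{0\}}f_i(x_l)\in\Big[-\frac18,\frac18\Big].$$
The map $q\mapsto\big((t_i-e_i(q))/(1-e_i(q))\big)_i$ is continuous and sends $[0,1]^m$ into itself. By Brouwer's theorem it has a fixed point. After action $j$, we draw the next state $A'$ using this fixed point. Then for all $i$ simultaneously,
$$\mathbb E\max_{l\in A'\cup\{0\}}f_i(x_l)=q_i+(1-q_i)e_i(q)=t_i.$$
Using $1+\gamma H=H$, it follows that
$$Q_i(s,a)=\rho\big(f_i(\phi(s,a))+\tfrac34\gamma H\big)\tag{3}$$
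solves the Bellman optimality equation of $\mathcal M_i$. It is bounded, so it equals $Q^*$. Rewards are deterministic and $V^*$ has range at most $9\rho/8$, so the Bellman variance is at most $\rho^2$.

**The construction for convex $X$.** A state is a vector $u\in[1/2,1]^m$ reachable from $(1,\dots,1)$, and the actions are $1,\dots,m$. Action $j$ has feature $z+u_j(x_j-z)\in X$. It leads deterministically to the state $u'$ with
$$u'_j=\frac34,\qquad u'_i=\frac34+\frac{u_jf_i(x_j)}\gamma\quad(i\ne j).$$
In $\mathcal M_i$, action $i$ pays $\rho u_i$ and all other actions pay 0. The maximum of $f_i(\phi(u,j))$ over $j$ is $u_i$. So (3) again solves the Bellman optimality equation, and the Bellman variance is zero.

**Realizability.** In both constructions all returns lie in $[0,\rho H]\subseteq[0,1]$. The linear part of (3) has norm $\rho/\|x_i-z\|\le3\rho/\Delta\le1$. Since $\gamma\ge1/2$ and $H\ge2$, every state satisfies
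$$V^*\ge\rho\Big(\frac{3H}8-\frac18\Big)\ge\frac{5\rho H}{16}.$$

**The cost.** Let $T=\lfloor m/32\rfloor$, and let $\mathcal E_i$ be the event that action $i$ is taken in the first $T$ steps. Run the learner with all rewards set to zero. It tries at most $T$ actions by time $T$, so some $i$ has $\Pr(\mathcal E_i)\le1/32$. The same probability applies in $\mathcal M_i$, because the two runs agree until action $i$ is first taken.

In $\mathcal M_i$, Ville's inequality shows that with probability at least $1/2$, we have $\Pr(\mathcal E_i\mid\mathcal F_t)\le1/16$ for all $t$. On this event, for every $t\le T-3H$,
$$V_t^\pi\le\rho H\Big(\frac1{16}+\gamma^{3H}\Big)\le\frac{\rho H}8.$$
Each such step has loss at least $3\rho H/16\ge2\epsilon$. Therefore
$$\mathrm{TCE}\ge\epsilon(T-3H-1)\ge\epsilon\Big(\frac{n_*}{64}-5H\Big).\qquad\square$$

### 8.3 Proof of Lemma 5.4

Keep $\eta$, $\zeta$ and $L$ from Section 4. Group the state-actions into $N$ units according to a $\zeta$-cover of $X$. Within a unit, $Q^*$ varies by at most $2\zeta$. Put $M'=2+\sigma^2/\zeta$ and $T_0=2M'^2\ln(4N/\delta)/\zeta$.

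**Algorithm.** Each unit $c$ has an upper entry $u_c$, initially 1, and a lower entry $l_c$, initially 0. Each entry has a counter, initially 0. Let $V_u(s)$ and $V_l(s)$ be the maxima of the respective entries over the actions at $s$.

If $u-l\le\eta$ for all available actions, act greedily for $u$. Otherwise run a phase of $L$ steps, acting greedily for $u-l$. At step $i$ of the phase, let $c$ be the current unit and let $\bar r$ be the reward clipped to $[-M',M']$. Add
$$\gamma^i\big(u_c-\bar r-\gamma V_u(s')-5\zeta\big)\quad\text{and}\quad\gamma^i\big(\bar r+\gamma V_l(s')-l_c-5\zeta\big)$$
to the upper and lower counters of $c$, respectively. At the end of the phase, each entry whose counter exceeds $T_0$ moves by $\zeta$ (upper entries down, lower entries up) and receives a new counter set to 0.

**Validity.** Call the tables valid if $l\le Q^*\le u$ everywhere. While they are valid, every time is safe.

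An upper entry can become invalid only by leaving its lowest valid level. At that level, $u_c\le Q^*+3\zeta$ throughout the unit. As in Lemma 8.6, clipping changes the mean reward by at most $\zeta$. So while the tables are valid, each increment of the counter for that level has conditional mean at most $-\zeta\gamma^i$, and lies in an interval of length $3M'\gamma^i$.

By Hoeffding's lemma, $\exp\big(\zeta\cdot\text{counter}/(2M'^2)\big)$ is a supermartingale until validity fails. The counter therefore exceeds $T_0$ by that time with probability at most $\delta/(4N)$. The same argument applies to lower entries. Hence the tables stay valid with probability at least $1-\delta/2$.

**Number of phases.** On this event at most $2N(1/\zeta+1)$ counters are created, and none exceeds $T_0+H(M'+1)$. Since $V_u-V_l\le\max_a(u-l)$, the increments of one phase telescope to a total of at least $\eta-\gamma^L-10\zeta H\ge\eta/2$. The number of phases is therefore at most
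$$\frac{4N(1/\zeta+1)\big(T_0+H(M'+1)\big)}{\eta}.$$
Lemma 8.1 completes the proof. □
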